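# CONVERGENCE RATES OF THIN PLATE SMOOTHING SPLINES, UNIFORMLY IN THE ORDER

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the thin plate smoothing spline of order $m>d/2$ fitted to data

$$z_i=u(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $t_i$ lie in a compact set $\Omega\subset\mathbb R^d$ of positive volume and the errors are uncorrelated, with mean zero and variance $\sigma^2$. Wahba (1979) conjectured the mean square error rate $n^{-2m/(2m+d)}$, and the rate $n^{-4m/(4m+d)}$ under side conditions on $u$. For the error at the design points and $u$ of finite penalty, we prove the first rate with an explicit leading constant and a remainder $Cm^d\sigma^2/n$. The bound holds for all $n$, all $m$ and all designs, and $C$ depends on none of them. For $d=m=2$ and Lipschitz $\Omega$, the leading constant is within 9% of the best possible.

The order may therefore grow with $n$. Take $m=\lceil\log n\rceil$, and choose the smoothing parameter by generalized cross-validation over a prescribed interval. Suppose that the errors are independent with bounded eighth moments, that $\Omega$ is Lipschitz, and that the design is balanced (for example, quasi-uniform). Then, with no boundary conditions, the expected integrated squared error is

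$$O(n^{-2s/(2s+d)})\ \text{ for } u\in H^s(\Omega),\ s>d/2,\qquad\quad O((\log n)^d/n)\ \text{ for } u \text{ analytic near }\Omega .$$

For equidistributed designs and Gaussian errors, the same estimate is asymptotically minimax, including the constant, on each of a scale of Gevrey classes.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be compact, with volume $|\Omega|>0$. We observe

$$z_i=u(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $t_i\in\Omega$, $E\varepsilon_i=0$, $E\varepsilon_i\varepsilon_j=\sigma^2\delta_{ij}$ and $\sigma>0$. The design points are not random and need not be distinct.

Write $D^jf$ for the array of all $d^j$ derivatives of order $j$, and $|D^jf|$ for its Euclidean norm. For an integer $m>d/2$, let $X_m$ be the Beppo Levi space of continuous functions with

$$J_m(f)=\int_{\mathbb R^d}|D^mf|^2<\infty .$$

The thin plate spline $u_{n,m,\lambda}$ minimizes

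$$\frac1n\sum_{i=1}^n(f(t_i)-z_i)^2+\lambda J_m(f),\qquad f\in X_m.\tag{1.2}$$

We recall the form of the solution (Duchon (1977), Meinguet (1979), Wahba (1979)). Let $\mathcal N$ be the space of $c\in\mathbb R^n$ with $\sum c_iq(t_i)=0$ for all polynomials $q$ of degree less than $m$. Let $P$ be the orthogonal projection onto $\mathcal N$, and put $M=n-\dim\mathcal N\ge1$ and $e_\xi=(e^{i\xi\cdot t_j})_{j=1}^n$. Define the symmetric operator $B$ on $\mathcal N$ by

$$c'Bc=(2\pi)^{-d}\int_{\mathbb R^d}|c'e_\xi|^2\,|\xi|^{-2m}\,d\xi.\tag{1.3}$$

Let $E_m$ be the radial fundamental solution of $(-\Delta)^m$. For $c\in\mathcal N$, the function $f_c=\sum c_iE_m(\cdot-t_i)$ lies in $X_m$ and satisfies

$$\int D^mf_c\cdot D^mv=\sum c_iv(t_i)\quad(v\in X_m),\qquad J_m(f_c)=c'Bc.\tag{1.4}$$

The spline is some $f_c$ plus a polynomial. Its values at the design points are $A(\lambda)z$, where

$$I-A(\lambda)=n\lambda(B+n\lambda I)^{-1}P.\tag{1.5}$$

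If the design is not unisolvent, the polynomial is not unique, but (1.5) still holds.

Put $\|v\|_n^2=n^{-1}\sum v(t_i)^2$ and $\|v\|_\Omega^2=|\Omega|^{-1}\int_\Omega v^2$. We distinguish two errors,

$$R(\lambda)=\|u_{n,m,\lambda}-u\|_n^2,\qquad \bar R(\lambda)=\|u_{n,m,\lambda}-u\|_\Omega^2 .$$

Wahba's arguments concern $R$, and our upper bounds for $R$ are mostly free of assumptions on the design. For $\bar R$ some assumption is necessary.

We call $\Omega$ *Lipschitz* if it is the closure of a bounded Lipschitz domain. Suppose that for each $n$ it has a partition into Borel cells $V$ of positive volume and diameter at most $\Delta_n$, where

$$\Delta_n=O(n^{-a})\ \text{ for some } a>\frac1{2d},\qquad \kappa_n^{-1}\frac{|V|}{|\Omega|}\le\frac{\#\{i:t_i\in V\}}{n}\le\kappa_n\frac{|V|}{|\Omega|}.\tag{1.6}$$

The designs are *balanced* if $\kappa_n$ is bounded, and *equidistributed* if $\kappa_n\to1$. Quasi-uniform designs are balanced. Regular grids, and almost surely independent uniform samples, are equidistributed. (Use the Voronoi cells of an $n^{-a}$-net, with $a<1/d$.)

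Wahba (1979) derived her two rates from conjectures on the eigenvalues of $B$ and on quadrature errors. Utreras (1988) proved the first rate for quasi-uniform designs on Lipschitz domains; see also Cox (1984), and Bach (2026) for a recent low rank version. For $R$ and fixed $m$, the same exponent holds for arbitrary designs, by the approximation theorem of Birman and Solomyak (1967); see van de Geer (2000). These results leave the dependence of the constant on $m$ unspecified. Constants for regular designs in one dimension are given by Carter, Eagleson and Silverman (1992).

The second rate holds in kernel ridge regression under a source condition (Caponnetto and De Vito (2007)). Such conditions include boundary conditions, without which the rate can fail (Rice and Rosenblatt (1983)). Moreover, for a fixed kernel and random design, no choice of $\lambda$ improves on this rate (Li, Zhang and Lin (2023)).

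Wahba and Wendelberger (1980) proposed choosing $m$ as well as $\lambda$. The closest earlier result to our second theorem that we know is that of Lin and Brown (2004). They showed, in the periodic white noise model, that regularization with a Gaussian kernel is rate optimal on Sobolev classes and exactly minimax on very smooth classes. Golubev, Levit and Tsybakov (1996) found exact minimax constants for analytic functions in white noise. Without periodicity, van der Vaart and van Zanten (2009) obtained adaptive rates for Gaussian kernels, up to logarithmic factors.

We prove the following.

i) Wahba's first theorem holds for $R$, for every design and uniformly in $m$, with an explicit leading constant (Theorem 1). The constant and the uniformity are what is new here.

ii) For the cross-validated spline of order $\lceil\log n\rceil$, neither the side conditions nor the limit $4m/(4m+d)$ of her second theorem remain. For balanced designs on a Lipschitz set, and independent errors with bounded eighth moments, this one estimate attains $n^{-2s/(2s+d)}$ on $H^s(\Omega)$ for every $s>d/2$, with no logarithmic loss (Theorem 2). These are the minimax exponents (Stone (1982)).

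iii) For equidistributed designs and Gaussian errors, the same estimate attains the exact minimax constant on the classes (2.12) below with $\beta<1$, and the minimax order when $\beta=1$ (Theorems 2 and 3).

All three rest on Lemma 3, a bound for the traces of $A(\lambda)$ and $A^2(\lambda)$ that takes the place of Wahba's eigenvalue conjecture.

## 2. Trace bounds, convergence rates

Fourier transforms are unitary, and $\omega_d$ is the volume of the unit ball. Throughout,

$$p=\frac{2m}d,\qquad W=\frac{\omega_d|\Omega|}{(2\pi)^d},\qquad \Lambda=(\lambda|\Omega|)^{-1/2m}.$$

We use $\lambda$ and the cutoff frequency $\Lambda$ interchangeably. Unless $m$ is said to be fixed, constants never depend on $m$.

Let $b_j$ be the eigenvalues of $B$, and put $\tau_j=b_j/n\lambda$. By (1.5), $A=A(\lambda)$ has $M$ eigenvalues equal to 1, and the others are $\tau_j/(1+\tau_j)$. With $\mathbf u=(u(t_i))_i$,

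$$ER(\lambda)=\frac1n|(I-A)\mathbf u|^2+\frac{\sigma^2}n\operatorname{tr}A^2.\tag{2.1}$$

The first lemma is a standard refinement of Wahba's bias bound.

**Lemma 1.** *For every $f\in X_m$,*

$$n^{-1}|(I-A)\mathbf u|^2\le\|u-f\|_n^2+\lambda J_m(f).$$

*The supremum of the left side over $u\in X_m$ with $J_m(u)\le Q$ is*

$$\lambda Q\max_j\frac{\tau_j}{(1+\tau_j)^2}\le\frac{\lambda Q}4 .$$

**Proof.** For the first statement, compare the minimizer of (1.2) for the data $\mathbf u$ with $f$.

For the second, let $\theta_j$ be the coordinates of $P\mathbf u$ in an orthonormal eigenbasis of $B$. By (1.4), $(c'\mathbf u)^2\le Q\,c'Bc$ on $\mathcal N$. Hence $\theta_j=0$ when $b_j=0$, and $\sum_{b_j>0}\theta_j^2/b_j\le Q$. The squared bias is

$$\frac1n\sum_j\frac{\theta_j^2}{(1+\tau_j)^2}=\lambda\sum_{b_j>0}\frac{\tau_j}{(1+\tau_j)^2}\,\frac{\theta_j^2}{b_j}.$$

The stated value is attained by a multiple of $f_c$, with $c$ an eigenvector. ∎

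We need the cutoff functions of Ehrenpreis; see Hörmander (1983), Section 1.4.

**Lemma 2.** *Let $S$ be compact and $w>0$. There is a smooth $\chi$, equal to 1 on $S$ and supported within distance $w$ of $S$, such that $|D^j\chi|\le(C_dm/w)^j$ for $0\le j\le m$.*

**Proof.** Convolve the indicator of the $w/2$-neighbourhood of $S$ with $m$ copies of a standard mollifier of radius $w/(4m)$. To bound $D^j\chi$, put one derivative on each of $j$ copies. ∎

We will use this with Leibniz's rule in the form $|D^m(\chi f)|\le\sum_j\binom mj|D^j\chi|\,|D^{m-j}f|$.

**Lemma 3.** *For each $\delta>0$ there is $C=C(\delta,\Omega)$ with the following property. Let $F:[0,\infty)\to[0,1]$ be concave and nondecreasing, with $F(t)\le t$. Put $c_F=\int_0^\infty F(y^{-p})\,dy$. Then for all $m>d/2$, all $n$, all designs in $\Omega$ and all $\lambda>0$,*

$$M+\sum_jF(\tau_j)\le(c_F+\delta)\,W\Lambda^d+Cm^d.\tag{2.2}$$

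The use of concavity to compare a trace with its phase space value goes back to Berezin (1972).

**Proof.** We use the following facts about positive semidefinite matrices (Bhatia (1997)).

(a) $\operatorname{tr}F(H)$ increases with $H$, and does not increase when $H$ is compressed to a subspace.

(b) $\operatorname{tr}F(H_1+H_2)\le\operatorname{tr}F(H_1)+\operatorname{tr}F(H_2)$ (Rotfel'd's inequality).

(c) $\operatorname{tr}F(H)\le\sum_l\operatorname{tr}F(P_lHP_l)$ if the orthogonal projections $P_l$ sum to the identity.

Also, $\operatorname{tr}F(H)$ is at most the rank of $H$ and at most $\operatorname{tr}H$. Since $p-1\ge1/d$, we have $c_F\le1+1/(p-1)\le d+1$.

Fix $\eta\in(0,1/e)$ and put $\Lambda_0=\eta\Lambda$. Write $B=B_0+B_1$, where $B_0$ comes from $|\xi|\le\Lambda_0$ in (1.3) and $B_1$ from $|\xi|>\Lambda_0$. By (b) we may treat the two parts separately.

*Low frequencies.* Let $\Omega$ lie in the ball $|x|\le\rho$, and put

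$$k=\lceil e^2\rho\Lambda_0+m\log(1/\eta)\rceil\ge m.$$

Let $P_k$ project onto the vectors that annihilate all polynomials of degree less than $k$. Its range has codimension at most $k^d-M$ in $\mathcal N$. For $|\xi|\le\Lambda_0$, Taylor's formula and $k!\ge(k/e)^k$ give

$$|P_ke_\xi|^2\le n\Big(\frac{e\rho|\xi|}k\Big)^{2k}\le ne^{-2k}\Big(\frac{|\xi|}{\Lambda_0}\Big)^{2m}\le n\Big(\frac{|\xi|}\Lambda\Big)^{2m}=n\lambda|\Omega|\,|\xi|^{2m}.$$

Inserting this in (1.3) gives $\operatorname{tr}(P_kB_0P_k)\le n\lambda W\Lambda_0^d$. By (c),

$$M+\operatorname{tr}F(B_0/n\lambda)\le k^d+W\Lambda_0^d\le C(\Omega)\,\eta^d\Lambda^d+C(\eta,\Omega)\,m^d.\tag{2.3}$$

*High frequencies.* The integral defining $B_1$ converges for every $c\in\mathbb R^n$. It defines an $n\times n$ matrix $K$, of which $B_1$ is a compression.

Take a grid of half-open cubes of side $\ell$, and let $N$ of them meet $\Omega$. Since $\Omega$ is compact, we can choose $\ell$ and $w>0$, depending only on $\eta$ and $\Omega$, so that $L=\ell+2w$ satisfies

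$$|\Omega|\le NL^d\le(1+\eta)|\Omega|.$$

For each of these cubes $S$, let $n_S$ be the number of design points in $S$, and let $K_S$ be the corresponding diagonal block of $K$. By (a) and (c),

$$\operatorname{tr}F(B_1/n\lambda)\le\sum_S\operatorname{tr}F(K_S/n\lambda).$$

Fix $S$. By Plancherel's theorem, $c'K_Sc$ is the supremum of $(\sum c_if(t_i))^2$ over $f\in H^m(\mathbb R^d)$ with $J_m(f)\le1$ and $\hat f=0$ on $|\xi|\le\Lambda_0$. Such an $f$ has $\|D^{m-j}f\|_{L^2}\le\Lambda_0^{-j}$. With $\chi$ from Lemma 2 for the closure of $S$, Leibniz's rule gives

$$J_m(\chi f)^{1/2}\le\sum_{j=0}^m\binom mj\Big(\frac{C_dm}{w\Lambda_0}\Big)^j=\vartheta^m,\qquad \vartheta=1+\frac{C_dm}{w\Lambda_0}.$$

The function $\chi f$ equals $f$ on $S$ and is supported in a cube of side $L$. Expand it there as

$$\chi f=L^{-d/2}\sum_\zeta g_\zeta e^{i\zeta\cdot x},\qquad \zeta\in(2\pi/L)\mathbb Z^d.$$

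Then $\sum|\zeta|^{2m}|g_\zeta|^2\le\vartheta^{2m}$. If $\sum c_i=0$, the Cauchy–Schwarz inequality yields

$$c'K_Sc\le\vartheta^{2m}L^{-d}\sum_{\zeta\ne0}|\zeta|^{-2m}\Big|\sum_{t_i\in S}c_ie^{i\zeta\cdot t_i}\Big|^2.$$

The right side is a sum of forms of rank one, with traces $\vartheta^{2m}L^{-d}|\zeta|^{-2m}n_S$. The constraint on $c$ has codimension one. So (a), (b) and (c) give

$$\operatorname{tr}F(K_S/n\lambda)\le1+\sum_{\zeta\ne0}F\big((\Lambda_S/|\zeta|)^{2m}\big),\qquad \Lambda_S^{2m}=\frac{\vartheta^{2m}n_S}{n\lambda L^d}.$$

For $0<y<1$, let $h(y)=\sup\{x>0:F(x^{-2m})>y\}$, with $\sup\emptyset=0$. Then $\int_0^1h^d\,dy=c_F$. A ball of radius $x$ about the origin contains at most $\omega_d(x+\sqrt d/2)^d$ integer points. Hence the last sum over $\zeta$ is at most

$$\omega_d\int_0^1\Big(\frac{L\Lambda_Sh(y)}{2\pi}+\frac{\sqrt d}2\Big)^ddy\le(1+\eta)\,c_F\,\omega_d\Big(\frac{L\Lambda_S}{2\pi}\Big)^d+C(\eta,d).$$

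The design now drops out. Since $\sum n_S=n$ and $d<2m$, Jensen's inequality gives

$$\frac1N\sum_S\Lambda_S^d\le\Big(\frac{\vartheta^{2m}}{\lambda NL^d}\Big)^{d/2m}\le(\vartheta\Lambda)^d=\Big(\Lambda+\frac{C_dm}{w\eta}\Big)^d.$$

Summing over $S$, we obtain

$$\operatorname{tr}F(B_1/n\lambda)\le(1+\eta)^3c_FW\Lambda^d+C(\eta,\Omega)\,m^d.$$

Add (2.3) and take $\eta$ small. ∎

We apply the lemma twice. The choice $F(t)=t/(1+t)$ gives

$$\operatorname{tr}A\le(c_1+\delta)W\Lambda^d+Cm^d,\qquad c_1=\int_0^\infty\frac{dy}{1+y^p}.\tag{2.4}$$

Next take $F(t)=t/4$ for $t\le1$ and $F(t)=t^2/(1+t)^2$ for $t\ge1$. This function is concave and majorizes $t^2/(1+t)^2$. It gives

$$\operatorname{tr}A^2\le(c_2+\delta)W\Lambda^d+Cm^d,\qquad c_2=\int_0^1\frac{dy}{(1+y^p)^2}+\frac1{4(p-1)}.\tag{2.5}$$

Note that $c_2\to1$ as $m\to\infty$.

**Theorem 1.** *Let $\Omega$ be compact with $|\Omega|>0$, and let $\delta>0$. There is $C=C(\delta,\Omega)$ such that the following holds for all $n$, all $m>d/2$ and all designs in $\Omega$. If $u$ is the restriction of some $f\in X_m$ with $J_m(f)\le Q$, then*

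$$\inf_{\lambda>0}ER(\lambda)\le\Big(1+\frac d{2m}\Big)\Big(\frac{mQ}{2d|\Omega|}\Big)^{\frac d{2m+d}}\Big(\frac{(c_2+\delta)W\sigma^2}n\Big)^{\frac{2m}{2m+d}}+\frac{Cm^d\sigma^2}n.\tag{2.6}$$

*For $Q>0$, one $\lambda$ achieves this bound for all such $u$ and all designs.*

**Proof.** By (2.1), Lemma 1 and (2.5),

$$ER(\lambda)\le\frac Q{4|\Omega|}\Lambda^{-2m}+\frac{\sigma^2}n\big\{(c_2+\delta)W\Lambda^d+Cm^d\big\}.$$

Minimize over $\Lambda$. ∎

The order of the remainder cannot be improved. A unisolvent design has $M\ge m^d/d!$, and $ER(\lambda)\ge M\sigma^2/n$. To assess the leading term, and later to pass from $R$ to $\bar R$, we compare the two norms. Sampling inequalities of growing order were developed for interpolation by Rieger and Zwicknagl (2010). We need one whose leading constant is close to 1.

**Lemma 4.** *Let $\Omega$ be Lipschitz and the designs balanced. There is a sequence $\eta_n\to0$ such that, for all large $n$, all $d/2<m\le\lceil\log n\rceil$, all $1\le\Lambda\le en^{1/2d}$ and all $v\in X_m$,*

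$$\begin{aligned}\|v\|_\Omega&\le(1+\eta_n)\kappa_n^{1/2}\|v\|_n+\eta_n(\lambda J_m(v))^{1/2},\\ \|v\|_n&\le(1+\eta_n)\kappa_n^{1/2}\|v\|_\Omega+\eta_n(\lambda J_m(v))^{1/2}.\end{aligned}\tag{2.7}$$

*In particular, these designs are unisolvent.*

**Proof.** Put $\operatorname{osc}v(x)=\sup_{|y-x|\le\Delta_n}|v(y)-v(x)|$. Compare $v(x)$ with the values of $v$ at the design points in the cell of $x$. Then (1.6) and Minkowski's inequality give

$$\|v\|_\Omega\le\kappa_n^{1/2}\|v\|_n+\|\operatorname{osc}v\|_\Omega,\qquad \|v\|_n\le\kappa_n^{1/2}\big(\|v\|_\Omega+\|\operatorname{osc}v\|_\Omega\big).$$

In the stated range, $m^{d+2}(\Lambda\Delta_n)^{1/2}\to0$ uniformly. It therefore suffices to prove

$$\|\operatorname{osc}v\|_\Omega\le Cm^{d+2}(\Lambda\Delta_n)^{1/2}\big\{\|v\|_\Omega+(\lambda J_m(v))^{1/2}\big\}.\tag{2.8}$$

Put $h=1/\Lambda$. Fix $x\in\Omega$, and let $\mathcal B$ be the closed ball of radius $h$ about $x$. Choose $q$ of degree less than $m$ so that $g=v-q$ and all its derivatives of order less than $m$ have mean zero on $\mathcal B$. The Poincaré constant of $\mathcal B$ is at most $2h/\pi<h$ (Payne and Weinberger (1960)). Hence

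$$h^j\|D^jg\|_{L^2(\mathcal B)}\le h^m\|D^mv\|_{L^2(\mathcal B)},\qquad 0\le j\le m.$$

The embedding $H^{\lfloor d/2\rfloor+1}\subset C^{1/2}$, whose order does not depend on $m$, now gives

$$\operatorname{osc}g(x)\le C(\Delta_n/h)^{1/2}h^{m-d/2}\|D^mv\|_{L^2(\mathcal B)}.$$

The set $\Omega\cap\mathcal B$ contains a convex cone $G$ with vertex $x$, congruent to a fixed finite cone dilated by $h$. By Markov's inequality for convex bodies (Wilhelmsen (1974)), every polynomial of degree less than $m$ satisfies

$$\sup_G|\nabla q|\le Cm^2h^{-1}\sup_G|q|.$$

This has two consequences. First, $|q|\ge\frac12\sup_G|q|$ on a subset of $G$ of volume at least $c(h/m^2)^d$. Thus

$$\sup_G|q|\le Cm^dh^{-d/2}\|q\|_{L^2(G)}.$$

Second, repeated application to the terms of the Taylor series of $q$ at $x$ gives

$$\operatorname{osc}q(x)\le(e^{Cm^2\Delta_n/h}-1)\sup_G|q|\le C'm^2(\Delta_n/h)\sup_G|q|.$$

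Since $\|q\|_{L^2(G)}\le\|v\|_{L^2(G)}+\|g\|_{L^2(\mathcal B)}$, we conclude that

$$\operatorname{osc}v(x)\le Cm^{d+2}(\Delta_n/h)^{1/2}h^{-d/2}\big\{\|v\|_{L^2(\Omega\cap\mathcal B)}+h^m\|D^mv\|_{L^2(\mathcal B)}\big\}.$$

Square this, integrate over $x\in\Omega$, and use $h^{2m}=\lambda|\Omega|$ to obtain (2.8). ∎

The next lemma gives the expected constant for regular designs. We include it only as a standard of comparison.

**Lemma 5.** *Fix $m$ and $Q>0$. Let $\Omega$ be Lipschitz and the designs equidistributed. Then $\inf_\lambda\sup_{J_m(u)\le Q}ER(\lambda)$ is asymptotic to the first term of (2.6), with $c_2+\delta$ replaced by*

$$c_0=\int_0^\infty(1+y^p)^{-2}\,dy .$$

**Proof.** Let $\Lambda\asymp n^{1/(2m+d)}$. The diagonal entries of $A$ satisfy

$$nA_{ii}=\sup_v\frac{v(t_i)^2}{\|v\|_n^2+\lambda J_m(v)},$$

because $nA_{ij}$ is the reproducing kernel of the norm in the denominator, evaluated at $(t_i,t_j)$. For $v\in H^m(\mathbb R^d)$, (2.7) bounds this denominator by

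$$(1+o(1))|\Omega|^{-1}\int(1+|\xi/\Lambda|^{2m})|\hat v|^2 .$$

Taking $\hat v=e^{-i\xi\cdot t_i}/(1+|\xi/\Lambda|^{2m})$ gives $nA_{ii}\ge(1-o(1))c_1W\Lambda^d$. With (2.4), this shows $\operatorname{tr}A\sim c_1W\Lambda^d$. Replacing $\lambda$ by $x\lambda$, we find for each $x>0$

$$\frac1{W\Lambda^d}\sum_j\frac{\tau_j}{x+\tau_j}\to\int_0^\infty\frac{y^{-p}}{x+y^{-p}}\,dy.$$

The functions $(1+\tau)/(x+\tau)$, $x>0$, span a dense subspace of $C[0,\infty]$. So the measures with mass $\tau_j/\{(1+\tau_j)W\Lambda^d\}$ at $\tau_j$ converge weakly to the image of $(1+y^p)^{-1}dy$ under $y\mapsto y^{-p}$.

It follows that $\operatorname{tr}A^2\sim c_0W\Lambda^d$, and that some $\tau_j$ tends to 1. By Lemma 1, the largest squared bias is asymptotic to $\lambda Q/4$. The bias increases with $\lambda$ and the variance decreases, so values of $\Lambda$ of another order do no better. Minimize as in Theorem 1. ∎

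Thus, on a Lipschitz set, the leading constant in (2.6) exceeds the best design-free constant by a factor of at most $(c_2/c_0)^{2m/(2m+d)}$, as $\delta\to0$.

- For $d=m=2$ we have $c_2=\frac12+\frac\pi8$ and $c_0=\frac\pi4$, and the factor is less than $1.09$.
- For the cubic spline, $d=1$ and $m=2$, it is less than $1.025$.
- For fixed $d$ it tends to 1 as $m\to\infty$.

We now let the order grow. Put $m=\lceil\log n\rceil$, with $n$ large enough that $m>d/2$, so that

$$e^{-2m}\le n^{-2}.$$

Let $\hat\lambda$ be the smallest minimizer of the generalized cross-validation function of Craven and Wahba (1979),

$$V(\lambda)=\frac{|(I-A)z|^2}{(1-n^{-1}\operatorname{tr}A)^2},\qquad\text{over } 1\le\Lambda\le n^{1/2d}.\tag{2.9}$$

The next proof adapts the method of Li (1986). Lemma 3 supplies the control of the traces as $m$ grows.

**Lemma 6.** *Let the errors be independent, with $E\varepsilon_i^8\le K_0\sigma^8$, and let $\delta>0$. There are $C$ and $n_0$, depending only on $\delta$, $\Omega$ and $K_0$, such that for $n\ge n_0$, all designs, all $u$, all $f\in X_m$ and all $1\le\Lambda\le n^{1/2d}$,*

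$$ER(\hat\lambda)\le(1+\delta)\Big\{\|u-f\|_n^2+\lambda J_m(f)+\frac{\sigma^2W\Lambda^d}n\Big\}+\frac{C\sigma^2(\log n)^d}n.\tag{2.10}$$

**Proof.** Put $r=r(\lambda)=nER(\lambda)$, $\nu=\operatorname{tr}A$ and $\alpha=\nu/n$. Then $r\ge\sigma^2\operatorname{tr}A^2\ge\sigma^2$. Throughout, $\lambda$ is in the range (2.9).

By (2.4), $\alpha\le Cn^{-1/2}$. An eigenvalue of $A(\lambda)$ exceeding $1/n$ corresponds to an eigenvalue of $A(\lambda/n)$ exceeding $1/2$. Replacing $\lambda$ by $\lambda/n$ multiplies $\Lambda$ by at most $e^{1/2}$. So, by (2.4), there are at most $C\sqrt n$ such eigenvalues. The others sum to at most 1. By Cauchy–Schwarz,

$$\sigma^2\nu^2/n\le Cn^{-1/2}r.\tag{2.11}$$

With $H=A^2-2A$, define

$$Y_1=2\varepsilon'(I-A)^2\mathbf u+\varepsilon'H\varepsilon-\sigma^2\operatorname{tr}H,$$

$$Y_2=nR-r=-2\varepsilon'A(I-A)\mathbf u+\varepsilon'A^2\varepsilon-\sigma^2\operatorname{tr}A^2.$$

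Let a dot denote differentiation in $\log\lambda$. Then $\dot A=-A(I-A)$ and $|\dot r|\le2r$. Each of $Y_l$ and $\dot Y_l$ is the sum of a linear form $\varepsilon'\phi(A)(I-A)\mathbf u$ and a centred quadratic form with matrix $A\psi(A)$, where $\phi$ and $\psi$ are fixed polynomials.

Whittle's (1960) inequalities bound the $L^4$ norm of $\varepsilon'c$ by $C\sigma|c|$. For symmetric $G$, they bound that of $\varepsilon'G\varepsilon-\sigma^2\operatorname{tr}G$ by $C\sigma^2(\operatorname{tr}G^2)^{1/2}$. Hence $Z_l=Y_l/(\sigma\sqrt r)$ and $\dot Z_l$ have bounded fourth moments.

The range of $\log\lambda$ has length $O(\log^2n)$. Integrating $(Z_l^4)^{\textstyle\cdot}=4Z_l^3\dot Z_l$ over it gives $E\sup Z_l^4\le C\log^2n$. Therefore

$$Z=\sup_\lambda|Z_1|+\sup_\lambda|Z_2|+\frac{\big||\varepsilon|^2-n\sigma^2\big|}{\sigma^2\sqrt n}\qquad\text{satisfies}\qquad EZ^2\le C\log n.$$

Expanding $|(I-A)z|^2$ gives the identity

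$$(1-\alpha)^2(V-|\varepsilon|^2)=r+Y_1-\frac{\sigma^2\nu^2}n+(2\alpha-\alpha^2)(|\varepsilon|^2-n\sigma^2).$$

Since $\nu^2\le n\operatorname{tr}A^2$, the last term is at most $2\sigma Z\sqrt r$ in absolute value. Together with (2.11), this shows that for any $\eta\in(0,\frac12)$, all large $n$ and all $\lambda$ in the range,

$$\big|V-|\varepsilon|^2-r\big|+|nR-r|\le Cn^{-1/2}r+C\sigma Z\sqrt r\le\eta r+C\sigma^2Z^2/\eta.$$

As $\hat\lambda$ minimizes $V$, it follows that

$$nR(\hat\lambda)\le\frac{(1+\eta)^2}{1-\eta}\min_\lambda r(\lambda)+\frac{C\sigma^2Z^2}\eta.$$

Take expectations. Bound $r(\lambda)$ by Lemma 1 and (2.5), and use $c_2\to1$. ∎

For $0<\beta\le1$ and $\gamma,Q>0$, let $\mathcal G(\beta,\gamma,Q)$ consist of the restrictions to $\Omega$ of the real functions $U$ with

$$\int_{\mathbb R^d}e^{2\gamma|\xi|^\beta}|\hat U(\xi)|^2\,d\xi\le Q.\tag{2.12}$$

These are Gevrey classes for $\beta<1$, and classes of analytic functions for $\beta=1$. They impose no condition at the boundary of $\Omega$. Put

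$$\Lambda_n=\Big(\frac{\log n}{2\gamma}\Big)^{1/\beta},\qquad \psi_n=\frac{\sigma^2W\Lambda_n^d}n=\frac{\sigma^2\omega_d|\Omega|}{(2\pi)^d\,n}\Big(\frac{\log n}{2\gamma}\Big)^{d/\beta}.$$

**Theorem 2.** *Let $m=\lceil\log n\rceil$ and let $\hat\lambda$ minimize (2.9). Suppose the errors are independent, with $E\varepsilon_i^8\le K_0\sigma^8$.*

*(a) For every compact $\Omega$ of positive volume, uniformly over all designs,*

$$ER(\hat\lambda)\le\begin{cases}Cn^{-2s/(2s+d)}&\text{if $u$ extends to the Hölder class } C^s(\mathbb R^d),\ s>d/2,\\[2pt] (1+o(1))\,\psi_n&\text{if } u\in\mathcal G(\beta,\gamma,Q),\ \beta<1,\\[2pt] C(\log n)^d/n&\text{if } u\in\mathcal G(1,\gamma,Q),\text{ or $u$ is real analytic near }\Omega.\end{cases}$$

*(b) If $\Omega$ is Lipschitz and the designs are balanced, the same bounds hold for $E\bar R(\hat\lambda)$, with $\kappa_n\psi_n$ in place of $\psi_n$. Moreover, for every $s>d/2$ and $u\in H^s(\Omega)$,*

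$$ER(\hat\lambda)+E\bar R(\hat\lambda)=O(n^{-2s/(2s+d)}).$$

*The bounds are uniform over each class $\mathcal G(\beta,\gamma,Q)$ and over balls of $C^s$ and $H^s$.*

**Proof.** In each case we choose $f$ and $\Lambda$ in (2.10). All the values of $\Lambda$ lie in the range (2.9) for large $n$.

*Hölder classes.* Let $U$ be a compactly supported $C^s$ extension of $u$, and put $\Gamma=n^{1/(2s+d)}$. Let $\hat f=\phi(\xi/\Gamma)\hat U$, where $\phi$ is even, smooth, supported in the unit ball and equal to 1 near the origin. Jackson's estimate gives $\sup|U-f|\le C\Gamma^{-s}$. Also $J_m(f)\le C\Gamma^{2m}$. With $\Lambda=e\Gamma$ we have $\lambda J_m(f)\le Cn^{-2}$, and (2.10) gives the rate.

*The classes $\mathcal G$.* Take $\Lambda=\Lambda_n$, and let $\hat f$ be the restriction of $\hat U$ to $|\xi|\le\Lambda_n$. By Cauchy–Schwarz,

$$\sup|U-f|^2\le\frac Q{(2\pi)^d}\int_{|\xi|>\Lambda_n}e^{-2\gamma|\xi|^\beta}d\xi=O(\Lambda_n^{d-\beta}/n)=o(\psi_n).$$

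The function $x^{2m}e^{-2\gamma x^\beta}$ increases on $[0,\Lambda_n]$, because $\gamma\beta\Lambda_n^\beta=\frac\beta2\log n\le m$. Hence

$$\lambda J_m(f)\le\frac Q{|\Omega|}e^{-2\gamma\Lambda_n^\beta}=\frac Q{n|\Omega|}=o(\psi_n).$$

The last term of (2.10) is $o(\psi_n)$ if $\beta<1$, and $O(\psi_n)$ if $\beta=1$. Let $\delta\to0$.

*Analytic functions.* On a fixed neighbourhood of $\Omega$ we have $|D^ju|\le C^{j+1}j!$ for all $j$. Let $f=\chi u$, with $\chi$ from Lemma 2 supported in that neighbourhood. Leibniz's rule gives $J_m(f)\le(C_1m)^{2m}$, with $C_1\ge1$. Take $\Lambda=eC_1m$. Then $f=u$ on $\Omega$ and $\lambda J_m(f)\le Cn^{-2}$. This completes the proof of (a).

*Sobolev classes.* Let $U\in H^s(\mathbb R^d)$ extend $u$. Take $\Gamma$ and $\Lambda$ as in the Hölder case, and let $\hat f$ be the restriction of $\hat U$ to $|\xi|\le\Gamma$. Again $\lambda J_m(f)\le Cn^{-2}$. For $g=U-f$ we use

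$$\int_{\mathbb R^d}\sup_{|y-x|\le\Delta}g(y)^2\,dx\le C\int(1+\Delta^{2s}|\xi|^{2s})|\hat g|^2\,d\xi .$$

To verify this, scale to $\Delta=1$, apply Sobolev's inequality to $g$ times a fixed cutoff centred at $x$, and integrate in $x$. Taking $\Delta=1/\Gamma\ge\Delta_n$ and using (1.6), we obtain

$$\|u-f\|_n^2+\|u-f\|_\Omega^2\le C\Gamma^{-2s}.$$

So (2.10) gives the stated bound for $ER(\hat\lambda)$.

*The integrated error.* Let $\hat u=u_{n,m,\hat\lambda}$, and let $f$ and $\lambda$ be as chosen above. Comparison with the zero function in (1.2) gives $\hat\lambda J_m(\hat u)\le\|z\|_n^2$. Also $\lambda J_m(f)\le C$.

Let $\lambda'$ correspond to the frequency $en^{1/2d}$. Then $\lambda'\le n^{-2}\min(\lambda,\hat\lambda)$. Apply (2.7) with $\lambda'$ to $\hat u-f$. For every realization of the errors,

$$\|\hat u-u\|_\Omega\le(1+\eta_n)\kappa_n^{1/2}\big(\|\hat u-u\|_n+\|u-f\|_n\big)+\|u-f\|_\Omega+\eta_nn^{-1}(\|z\|_n+C).$$

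Take root mean squares, noting that $E\|z\|_n^2$ is bounded. In every case, the terms in $u-f$ are at most of the order of the square root of the asserted bound. For the classes $\mathcal G$ they are $o(\psi_n^{1/2})$. This proves (b). ∎

**Theorem 3.** *Let $\Omega$ be Lipschitz, the designs equidistributed, and the errors independent $N(0,\sigma^2)$. For $0<\beta\le1$,*

$$\inf_{\tilde u}\ \sup_{u\in\mathcal G(\beta,\gamma,Q)}E\|\tilde u-u\|_\Omega^2\ge(1-o(1))\,\psi_n,$$

*where the infimum is over all estimates. The same holds for $\|\cdot\|_n$. Consequently, for $\beta<1$, the minimax risk and the maximum risk of $u_{n,m,\hat\lambda}$ are both asymptotic to $\psi_n$, in either norm.*

**Proof.** Fix $\eta\in(0,\frac12)$ and put $\Lambda=(1-2\eta)^{1/\beta}\Lambda_n$. Define

$$\phi(x)=(2\pi)^{-d}\int_{|\xi|\le\Lambda}e^{i\xi\cdot x}d\xi,\qquad\text{so that}\qquad \phi(0)=\|\phi\|_{L^2}^2=\frac{W\Lambda^d}{|\Omega|}.$$

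Take a $\Lambda^{-2}$-net of $\Omega$ with $O(\Lambda^{2d})$ points $y$. Let $\{\phi_j\}$ be a real basis of the span of the functions $\phi(\cdot-y)$, orthonormal in $L^2(\mathbb R^d)$.

Put $u=\sum\theta_j\phi_j$, where the $\theta_j$ are independent with density $b^{-1}\cos^2(\pi\theta/2b)$ on $[-b,b]$, and $b^2=n^{\eta-1}$. The integral in (2.12) is at most

$$n^{1-2\eta}\,O(\Lambda^{2d})\,n^{\eta-1}\to0.$$

So the prior is supported in $\mathcal G(\beta,\gamma,Q)$ for large $n$.

Fix $x\in\Omega$. Let $y$ be a nearest point of the net, and put $v=\phi(\cdot-y)$. The prior has Fisher information $\pi^2/b^2$ in each coordinate. The van Trees inequality (Gill and Levit (1995)), applied in the direction $v$, bounds the Bayes risk at $x$:

$$E(\tilde u(x)-u(x))^2\ge\frac{v(x)^2}{n\|v\|_n^2/\sigma^2+\pi^2\|v\|_{L^2}^2/b^2}.$$

Here $v(x)\ge(1-\Lambda^{-1})\phi(0)$ and $b^{-2}=o(n)$. Apply (2.7) with the fixed order $\lfloor d/2\rfloor+1$. Both $\|v\|_\Omega^2$ and the penalty term there are at most $\phi(0)/|\Omega|$, so

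$$\|v\|_n^2\le(1+o(1))\,\phi(0)/|\Omega|.$$

The Bayes risk at $x$ is therefore at least $(1-o(1))\sigma^2W\Lambda^d/n$, uniformly in $x$. Average over $\Omega$, or over the design points, and let $\eta\to0$. The last assertion follows from Theorem 2. ∎

**Remark.** We have not found the exact design-free constant for fixed $m$. Theorem 1 and Lemma 5 only place it between the values given by $c_0$ and $c_2$. On Sobolev, Hölder and analytic classes, Theorem 2 gives rates and not exact constants. It avoids saturation by letting the order grow, and says nothing new about the second rate at fixed $m$. The stable computation of splines of high order is not considered here.
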